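# Thompson Sampling with Monotone and Logistic Priors for Dose-Finding Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze Thompson Sampling for maximum tolerated dose (MTD) identification under the correlated priors used in phase I trials. For independent uniform priors, Aziz, Kaufmann and Riviere proved a logarithmic bound on the expected number of selections of each sub-optimal dose. We extend this bound to a large class of priors and sharpen it. With a suitable prior on increasing toxicities, at most one sub-optimal dose is selected logarithmically often, with the optimal constant, and every other has a bounded expected number of selections. We then study the two-parameter logistic prior when the logistic model is wrong. For every increasing toxicity curve it makes logarithmically many sub-optimal selections almost surely, with the optimal constant whenever no dose is exactly on target. This guarantee can fail in expectation, and an arbitrarily small perturbation of the prior restores it.

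## 1. Introduction

A phase I trial in oncology gives a few dose levels of a new drug to successive patients. Its purpose is to find the MTD, whose probability of toxicity is nearest to a prescribed target, while giving other doses to as few participants as possible. This is a multi-armed bandit problem, and the oldest bandit algorithm (Thompson, 1933) applies directly: each patient receives a dose drawn from the posterior distribution of the MTD. Koopmeiners and Wey (2014) proposed a randomization of this kind for the Continual Reassessment Method (CRM).

Aziz, Kaufmann and Riviere (2021), henceforth AKR, gave a finite-time analysis of this design for independent uniform priors, building on Agrawal and Goyal (2013). Such priors ignore the ordering of the doses, so even the most toxic dose keeps being tried. For actual trials AKR recommend a two-parameter logistic prior, which they support by simulation. They leave open the problem of finding a practical design with finite-time guarantees.

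Several works address structured problems. Combes et al. (2017) reach the lower bound of Graves and Lai (1997), under regularity assumptions, by tracking the solution of an optimization problem. In unimodal bandits, Thompson Sampling is optimal once it is restricted to the neighbors of the empirical leader (Trinh et al., 2020). For MTD identification with increasing toxicities, Varude et al. (2025) compute the lower bound and leave the analysis of their algorithm open. For Thompson Sampling with a correlated prior, Gopalan et al. (2014) prove high-probability logarithmic bounds when the prior is finitely supported and charges the truth. Wang (2026) obtains sharp almost sure constants for a profile-likelihood variant and leaves their counterparts in expectation open.

These results all assume that the structure is correct, whereas a logistic curve is only a working model. The CRM is known to be consistent only under conditions on the true curve (Shen and O'Quigley, 1996; Cheung and Chappell, 2002). Misspecified Thompson Sampling need not find the best arm in general (see Dai et al., 2026).

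We make two contributions. The first is a finite-time bound for unmodified Thompson Sampling under general priors (Theorem 1). It recovers the bound of AKR, halves it when the MTD is exactly on target, and replaces it by a constant for all doses but one under suitable monotone priors. The second is an analysis of the logistic design of AKR under an arbitrary increasing curve (Theorems 4 and 5). To our knowledge, no allocation guarantee was known for this design.

Section 2 introduces the priors. Section 3 treats the case in which the model contains the true curve, and Section 4 treats misspecification. The proofs are in the appendices.

## 2. MTD Identification with a Correlated Prior

### 2.1 The Bandit Model

There are $K\ge2$ doses with unknown toxicity probabilities $p\in(0,1)^K$, and a target $\theta\in(0,1)$. Patient $t$ receives dose $D_t$ and has a Bernoulli outcome with mean $p_{D_t}$. Let $\mathcal F_t$ be generated by the first $t$ doses and outcomes. We write $N_k(t)$ for the number of selections of dose $k$ and $\hat p_k(t)$ for its empirical toxicity.

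Put $\Delta=\min_k|p_k-\theta|$. A dose attaining this minimum is *optimal* (an MTD), and ties are allowed. For a sub-optimal dose $k$, define
$$d_k^*=\theta+\Delta\ \text{ if }p_k>\theta,\qquad d_k^*=\theta-\Delta\ \text{ if }p_k<\theta .$$
With $\mathrm{kl}$ the Bernoulli Kullback–Leibler divergence, Theorem 1 of AKR states that independent uniform priors give, for every $\varepsilon>0$,
$$\mathbb E[N_k(n)]\le\frac{1+\varepsilon}{\mathrm{kl}(p_k,d_k^*)}\log n+C_{\varepsilon,\theta,p}.\tag{1}$$

We call $p$ *increasing* if $p_1<\dots<p_K$. In that case a sub-optimal dose is the *rival* if it is adjacent to the MTD and $\theta$ lies strictly between their toxicities. There is at most one rival.

### 2.2 Thompson Sampling with a Regular Prior

We describe a toxicity curve by its logits $\eta\in\mathbb R^K$ and always write $q_k=\sigma(\eta_k)$, where $\sigma(x)=1/(1+e^{-x})$. The true logits are $\eta^*$, and $\omega=\sigma^{-1}(\theta)$. Given effective doses $u_1<\dots<u_K$, we consider three models:
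$$\mathcal M_{\rm free}=\mathbb R^K,\qquad \mathcal M_{\rm inc}=\{\eta_1<\dots<\eta_K\},\qquad \mathcal M_{\rm log}=\{\beta_0\mathbf 1+\beta_1u:\beta_0\in\mathbb R,\ \beta_1>0\}.$$
The last two are called *ordered*. Each model $\mathcal M$ is open and convex in its linear span $V$.

**Definition.** A prior $\Pi$ on $\mathcal M$ is *regular* if all its moments are finite and it has a bounded Lebesgue density $f$ on $V$ that is bounded away from zero on compact subsets of $\mathcal M$. A regular prior on an ordered model is *repulsive* if $f(\eta)\le C\min_k(\eta_{k+1}-\eta_k)^\nu$ on $\mathcal M$ for some $C$ and some $\nu>1$.

Independent Beta priors on the toxicities are regular on $\mathcal M_{\rm free}$. Conditioned on being increasing, they are regular on $\mathcal M_{\rm inc}$, and reweighting by $\prod_k(q_{k+1}-q_k)^2$ makes them repulsive. The logistic prior of AKR, with independent $\beta_0\sim\mathcal N(0,100)$ and $\beta_1\sim\mathrm{Exp}(1)$, is regular on $\mathcal M_{\rm log}$. It becomes repulsive if $\beta_1\sim\mathrm{Gamma}(3,1)$. Letting a density vanish where hypotheses meet is the idea behind the non-local priors of Johnson and Rossell (2010).

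Let $A_k\subset\mathcal M$ be the set of curves whose MTD is $k$. Ties have prior probability zero and go to the lowest dose. With $\Pi_t$ the posterior after $t$ patients, Thompson Sampling is defined by
$$\mathbb P(D_{t+1}=k\mid\mathcal F_t)=\Pi_t(A_k).$$

## 3. Monotone Thompson Sampling: an Optimal Design for Increasing Toxicities

### 3.1 Bounds on the Number of Sub-Optimal Selections

To each sub-optimal dose $k$ we attach the following coefficient $\rho_k$.

| Prior | $\Delta>0$ | $\Delta=0$ |
|---|---|---|
| regular on $\mathcal M_{\rm free}$ | $1$ | $1/2$ |
| regular on an ordered model | $1$ for the rival, $0$ otherwise | $1/2$ |
| repulsive on an ordered model | $1$ for the rival, $0$ otherwise | $0$ |

The next result is proved in Appendix A.

**Theorem 1.** *Let $\Pi$ be regular on $\mathcal M$ and let $\eta^*\in\mathcal M$. For every $\varepsilon>0$ there is a random variable $W$ with finite expectation such that, for all $n\ge1$ and all sub-optimal $k$,*
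$$N_k(n)\le\frac{(1+\varepsilon)\rho_k}{\mathrm{kl}(p_k,d_k^*)}\log n+W .$$
*In an ordered model the rival, if there is one, satisfies $N_k(n)/\log n\to1/\mathrm{kl}(p_k,d_k^*)$ almost surely.*

Taking expectations gives (1) with the extra factor $\rho_k\le1$. In particular, (1) is not tight when $\Delta=0$, even for independent uniform priors. The lower bound of AKR excludes this case, which occurs in seven of their nine phase I scenarios.

The remaining logarithmic term is unavoidable. Call a design *uniformly efficient* if $\mathbb E[N_k(n)]=o(n^\alpha)$ for every increasing curve, every sub-optimal $k$ and every $\alpha>0$. For such a design, the rival satisfies
$$\liminf_{n\to\infty}\frac{\mathbb E[N_k(n)]}{\log n}\ge\frac1{\mathrm{kl}(p_k,d_k^*)}.\tag{2}$$
This bound is known. Varude et al. (2025, Theorem 3) state it in terms of regret. It also follows from the proof of Theorem 2 of AKR, whose alternative curve moves $p_k$ just past $d_k^*$ and is increasing when $k$ is the rival.

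**Corollary 2.** *With a repulsive prior on $\mathcal M_{\rm inc}$, Thompson Sampling is uniformly efficient. For every increasing curve, the rival (if any) attains (2), and every other sub-optimal dose satisfies $\sup_n\mathbb E[N_k(n)]<\infty$.*

Azriel et al. (2011) showed that no design can settle on the MTD from some time on under all increasing curves. The design of Corollary 2 eventually uses only optimal doses exactly when the curve has no rival. Its behavior at $\Delta=0$ is related to bounded regret with a known optimal value (Bubeck et al., 2013), although the design is not told that $\Delta=0$.

### 3.2 Bound on the Error Probability

From (1), AKR derive an error probability of order $\log(n)/n$ for a recommendation drawn uniformly among the allocated doses. The first step of Appendix A gives a faster rate for the most allocated dose.

**Proposition 3.** *Under the assumptions of Theorem 1, there are $C,\gamma>0$ such that any $\hat k_n\in\arg\max_kN_k(n)$ is sub-optimal with probability at most $Cn^{-1-\gamma}$.*

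## 4. Thompson Sampling with a Misspecified Logistic Model

### 4.1 An Almost Sure Guarantee for Every Increasing Curve

When $K\ge3$, almost no increasing curve is logistic. The following theorem, proved in Appendix B, does not require $\eta^*\in\mathcal M_{\rm log}$.

**Theorem 4.** *Let $\Pi$ be regular on $\mathcal M_{\rm log}$ and let $p$ be any increasing curve. Almost surely, the number of sub-optimal selections among the first $n$ patients is $O(\log n)$.*

*Suppose moreover that $\Delta>0$ or that $\Pi$ is repulsive. Then almost surely the rival, if there is one, satisfies*
$$\frac{N_k(n)}{\log n}\longrightarrow\frac1{\mathrm{kl}(p_k,d_k^*)},$$
*and every other sub-optimal dose is selected finitely many times.*

The limit is the constant in (2), whatever the effective doses. The main step of the proof shows that, apart from an on-target case treated directly, the design eventually uses at most two doses. A logistic curve fits any two doses exactly, so Theorem 1 can then be transferred by a change of measure.

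### 4.2 Recovering the Guarantee in Expectation

Theorem 4 has no counterpart in expectation, as we show in Appendix C.

**Theorem 5.** *Let $K=3$, $\theta=0.3$ and $p=(0.28,0.35,0.55)$, with equally spaced effective doses. For every regular prior on $\mathcal M_{\rm log}$, the probability that none of the first $n$ patients receives the MTD is $n^{-o(1)}$. Hence the expected number of sub-optimal selections is $n^{1-o(1)}$.*

A small change of prior removes this defect. Draw $(\beta_0,\beta_1)$ from the prior of AKR and, independently, i.i.d. $\mathrm{Gamma}(3,1)$ variables $Y_2,\dots,Y_K$. For $\tau>0$, let $\Pi^\tau$ be the law of
$$\eta_k=\beta_0+\beta_1u_k+\tau\sum_{j=2}^kY_j,\qquad k=1,\dots,K.$$

**Corollary 6.** *For every $\tau>0$ and every increasing curve, Thompson Sampling with prior $\Pi^\tau$ satisfies the conclusions of Theorem 1, Corollary 2 and Proposition 3. For fixed $n$, the law of the trial converges in total variation, as $\tau\to0$, to its law under the logistic prior of AKR.*

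*Proof.* Given $\beta_1$, the variables $\eta_1,\eta_2-\eta_1,\dots,\eta_K-\eta_{K-1}$ are independent. The first is Gaussian, and the others have continuous densities bounded by $C\min(1,x^2)$. Their joint density is positive at a given point of $\mathcal M_{\rm inc}$ when $\beta_1$ is small enough. Integrating over $\beta_1$ shows that $\Pi^\tau$ is repulsive on $\mathcal M_{\rm inc}$, with $\nu=2$. There are finitely many histories of length at most $n$, and for each of them the selection probabilities converge as $\tau\to0$, by dominated convergence. ∎

## 5. Conclusion

A monotone prior is enough for Thompson Sampling to confine its long-run exploration to a single dose, at the optimal rate. The logistic design has the same almost sure behavior under misspecification. A perturbed version of it has finite-time guarantees under every increasing curve, which answers the question of AKR for a design arbitrarily close to their logistic Thompson Sampling.

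As in (1), the additive constants are not explicit and may be large, and in Corollary 6 they depend on $\tau$. The bounds therefore do not replace simulation for trials with a few dozen patients. Explicit constants and an extension to efficacy plateaus remain open.

## Appendix A. Analysis for Regular Priors: Proof of Theorem 1

The constants $c,C>0$ may change from line to line. They and the $o(1)$ terms do not depend on $t$ or on the data, and $n$ is assumed large. We write $\|\cdot\|$ for the sup norm and $B(\eta,r)$ for a closed ball in $V$. We often omit the argument $t$ from $N_k$ and $\hat p_k$, and we set $\hat p_k=p_k$ when $N_k=0$. Define
$$\Gamma_t(\eta)=\sum_kN_k\,\mathrm{kl}(\hat p_k,q_k),\qquad\Lambda_t=\Gamma_t(\eta^*),\qquad\ell_t=\Lambda_t-\Gamma_t,\qquad M_t=\sup_V\ell_t\le\Lambda_t.$$
Then $\ell_t$ is the log-likelihood ratio against the truth, and the posterior density is proportional to $fe^{-\Gamma_t}$. The function $\Gamma_t$ is convex, with diagonal Hessian $(N_kq_k(1-q_k))_k$. Pinsker's inequality gives $(q_k-p_k)^2\le\mathrm{kl}(\hat p_k,q_k)+\mathrm{kl}(\hat p_k,p_k)$, so
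$$\Gamma_t(\eta)\ge\sum_kN_k(q_k-p_k)^2-\Lambda_t.\tag{3}$$
Let $E_t=\{h\in V:(N_k+1)h_k^2\le1\text{ for all }k\}$. Its volume $v_t$ is at least $c(t+1)^{-\dim V/2}$.

We use five lemmas, proved at the end of this appendix. The first two do not require $\eta^*\in\mathcal M$. Sharper forms of the first are known (Kaufmann and Koolen, 2021).

**Lemma 7.** *For fixed $x>0$, $\mathbb P(\max_{t\le n}\Lambda_t>x\log n)\le n^{-x+o(1)}$.*

**Lemma 8.** *For fixed $r>0$, uniformly for $\eta$ in a compact subset of $\mathcal M$,*
$$\int_{B(\eta,r)}e^{-\Gamma_t}\,d\Pi\ge c\,v_t\,e^{-\Gamma_t(\eta)}.$$

**Lemma 9.** *There is a sequence $R_n=n^{o(1)}$ with the following property. If $t\le n$ and $\Lambda_t\le2\log n$, there is a set $T_t\subset\mathcal M\cap(\eta^*+R_nE_t)$ with $\Pi_t(T_t^c)\le n^{-3}$, on which $N_k(q_k-p_k)^2\le\log^2n$ for all $k$. For every Borel set $A$,*
$$\Pi_t(A)\le n^{-3}+C\,\frac{\Pi(A\cap T_t)}{v_t}\exp\Big(\sup_{A\cap T_t}\ell_t\Big),\qquad\frac{\Pi(T_t)}{v_t}\le n^{o(1)}.\tag{4}$$
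*For fixed $r>0$, uniformly for $\eta$ in a compact subset of $\mathcal M$,*
$$\Pi_t(B(\eta,r))\ge n^{-o(1)}e^{\ell_t(\eta)-M_t}.\tag{5}$$

The next lemma takes the place of independence between doses. However misleading the data are, some curve near the truth obtains a fixed fraction of the largest log-likelihood ratio.

**Lemma 10.** *For every $r>0$ there is $\lambda\in(0,1)$ such that $\max_{B(\eta^*,r)}\ell_t\ge\lambda M_t$ for all $t$ and all data.*

Let $I_t(\eta)=\sum_kN_k\,\mathrm{kl}(p_k,q_k)$. This function is convex in $\eta$, non-decreasing in $t$ and zero at $\eta^*$. We say that $\eta$ lies *beyond* $\eta'$ if, for every $k$, $\eta'_k$ is in the closed interval between $\eta_k^*$ and $\eta_k$.

**Lemma 11.** *For $\eta'\in\mathbb R^K$ and $\delta\in(0,1)$ there is $C$ such that, for all $\eta$ beyond $\eta'$,*
$$\ell_t(\eta')\ge-(1+\delta)I_t(\eta')-C\Lambda_t,\qquad\ell_t(\eta)\le-(1-\delta)I_t(\eta')+C\Lambda_t.$$

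Finally, consider events $B_t\in\mathcal F_{t+1}$ with $\pi_t=\mathbb P(B_t\mid\mathcal F_t)$, for $t$ in a fixed subset of $\{0,\dots,n-1\}$. Then
$$\mathbb P(\exists t:\ B_t\text{ occurs and }\pi_t\le\alpha)\le n\alpha,\qquad\mathbb P\Big(\sum\pi_t\ge y,\ \sum\mathbf 1_{B_t}\le z\Big)\le e^{z-y/2}.\tag{6}$$
The first inequality is a union bound. The second holds because $\exp\sum(\pi_t/2-\mathbf 1_{B_t})$ is a supermartingale.

**Step 1: optimal doses are selected most of the time.** As in Kaufmann et al. (2012), we begin with a crude bound that holds with very high probability. Choose $r$ so that every curve of $B(\eta^*,2r)$ is in $\mathcal M$ and has a truly optimal dose as its MTD. Take $\lambda$ from Lemma 10.

By Lemma 7, outside an event of probability $n^{-1-\lambda+o(1)}$ we have $\Lambda_t\le(1+\lambda)\log n$ for all $t\le n$. Apply (5) at a maximizer of $\ell_t$ over $B(\eta^*,r)$. In each round, an optimal dose is then selected with conditional probability at least
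$$n^{-o(1)}e^{-(1-\lambda)M_t}\ge n^{-1+\lambda^2-o(1)}.$$
Let $n_0=\lfloor n/(4K)\rfloor$. By (6), outside a further event of probability $n^{-2}$, some optimal dose $a$ has $N_a(n_0)\ge\log^3n$.

Now let $n_0\le t<n$, and let $k$ be sub-optimal with $N_k(t)\ge\log^3n$. On $T_t$, both $|q_a-p_a|$ and $|q_k-p_k|$ are at most $(\log n)^{-1/2}$, so $A_k\subset T_t^c$. By (6), outside another event of probability $n^{-2}$, no such dose is selected. With $\gamma=\lambda/2$, we have shown that
$$\mathbb P\big(\text{more than }K\lceil\log^3n\rceil\text{ sub-optimal selections in }(n_0,n]\big)\le Cn^{-1-\gamma}.\tag{7}$$
Since $n_0+K\lceil\log^3n\rceil<n/K$, this proves Proposition 3.

**Step 2: reduction to a polynomial estimate.** Call round $t+1$ an *excess round* if it selects a sub-optimal dose $k$ with
$$N_k(t)\ge\frac{(1+\varepsilon)\rho_k\log(t+1)}{\mathrm{kl}(p_k,d_k^*)}.\tag{8}$$
The inequality of Theorem 1 holds with $W$ equal to one plus the total number of excess rounds. From now on $n$ is a power of two. It suffices to find $\gamma'>0$ such that
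$$\mathbb P\big(\text{there is an excess round in }(n/2,n]\big)\le Cn^{-\gamma'}.\tag{9}$$
Indeed, by (7) and (9), the expected number of excess rounds in $(n/2,n]$ is at most $Cn^{-\gamma}+Cn^{-\gamma'}\log^3n$. This is summable over powers of two.

For an optimal dose $a$ and a small $x\in(0,1)$, chosen last, let
$$H_a=\Big\{N_a(n/4)\ge\frac n{10K},\ \ \max_{t\le n}\Lambda_t\le x\log n\Big\}.$$
By (7) and Lemma 7, some $H_a$ occurs with probability at least $1-Cn^{-x/2}$. We fix $a$ and work on $H_a$. For $n/4\le t\le n$,
$$|q_a-p_a|\le Cn^{-1/2}\log n\quad\text{on }T_t.\tag{10}$$
In view of (6), it is enough to show that $\Pi_t(A_k)\le n^{-1-c}$ whenever $n/2\le t<n$ and (8) holds, outside an event of polynomially small probability.

**Step 3: doses with $\rho_k=1$.** Suppose first only that $\rho_k>0$. Take $y$ strictly between $d_k^*$ and $p_k$, and let $\eta'$ be $\eta^*$ with its $k$-th coordinate replaced by $\sigma^{-1}(y)$. On $A_k\cap T_t$, (10) gives $|q_k-\theta|\le|q_a-\theta|\le\Delta+o(1)$, so this set lies beyond $\eta'$. By Lemma 11 and (8),
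$$\sup_{A_k\cap T_t}\ell_t\le-(1-\delta)N_k\,\mathrm{kl}(p_k,y)+Cx\log n\le-(1+\varepsilon/2)\rho_k\log n,\tag{11}$$
provided that $y$ is close to $d_k^*$, $\delta$ is small, and then $x$ is small. When $\rho_k=1$, the required bound follows from (4).

**Step 4: the case $\Delta=0$.** Let $S=A_k\cap T_t$, which we may assume non-empty. By (10), both $\eta_a$ and $\eta_k$ are within $\zeta=Cn^{-1/2}\log n$ of $\omega$ on $S$. Pick a point $\eta^*+h\in S$. Since $p_k\ne\theta$, we have $|h_k|\ge c_0$ for a constant $c_0>0$.

Consider the translates $S+sh$, where $s\in[0,1]$ is a multiple of $3\zeta/c_0$. They are disjoint, because their $k$-th coordinates lie in disjoint intervals, and they are contained in $\eta^*+2R_nE_t$. Hence
$$\mathrm{vol}(S)\le n^{-1/2+o(1)}v_t.$$
When $\rho_k=1/2$, (4) and (11) give $\Pi_t(A_k)\le n^{-3}+n^{-1-\varepsilon/4+o(1)}$.

For a repulsive prior we have $f\le C\zeta^\nu$ on $S$. Since $\ell_t\le x\log n$, (4) gives $\Pi_t(A_k)\le n^{-3}+n^{-(1+\nu)/2+x+o(1)}$. This suffices when $x<(\nu-1)/2$.

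**Step 5: ordered models with $\Delta>0$ and $\rho_k=0$.** Reversing the order of the doses and exchanging the two outcomes preserves our assumptions, so we may suppose $p_a<\theta$. Then $q_a<\theta$ on $T_t$, and $A_k\cap T_t$ is empty for $k<a$. If $a=K$ we are done. Otherwise, dose $b=a+1$ has $p_b\ge\theta+\Delta$ and is either optimal or the rival. It remains to treat $k>b$.

Let $w$ be the $b$-th coordinate vector in the model $\mathcal M_{\rm inc}$, and let $w=(u-u_a\mathbf 1)/(u_b-u_a)$ in the model $\mathcal M_{\rm log}$. For $y\in(\theta,\theta+\Delta)$, put
$$s_y=\eta_b^*-\sigma^{-1}(y)>0,\qquad\eta^y=\eta^*-s_yw.$$
The curve $\eta^y$ belongs to $\mathcal M$ and has toxicities $p_a$ and $y$ at doses $a$ and $b$. It is therefore interior to $A_b$. We claim that for any $\delta\in(0,1/2)$ and all small enough $x$,
$$\mathbb P\big(H_a\cap\{I_{n/2}(\eta^y)<(1-2\delta)\log n\}\big)\le n^{-2}.\tag{12}$$
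On this event, (5) and Lemma 11 give, for $n/4\le t<n/2$,
$$\Pi_t(A_b)\ge n^{-(1+\delta)(1-2\delta)-Cx-o(1)}\ge n^{-1+\delta/2}.$$
On the same event $N_b(n/2)\le\log n/\mathrm{kl}(p_b,y)$, so the second inequality of (6) proves (12).

Fix $\theta<z<y<\theta+\Delta$, and let $\eta\in A_k\cap T_t$ with $k>b$. Then $q_b<\theta$, and we check that $\eta$ lies beyond $\eta^z$. In $\mathcal M_{\rm inc}$ this is immediate, as only coordinate $b$ is constrained. In $\mathcal M_{\rm log}$, write $h=\eta-\eta^*=h_a\mathbf 1-sw$. By (10), $h_a=o(1)$, so
$$s=h_a-h_b\ge\eta_b^*-\omega-o(1)\ge s_z+c.$$
Since $w_a=0$ and $w_j\ne0$ for $j\ne a$, the curve $\eta$ is again beyond $\eta^z$.

By convexity, $I_t(\eta^z)\ge(s_z/s_y)I_t(\eta^y)$, where $s_z/s_y>1$. Outside the event in (12), Lemma 11 thus gives, for $n/2\le t<n$,
$$\ell_t(\eta)\le-\Big[(1-\delta)(1-2\delta)\frac{s_z}{s_y}-Cx\Big]\log n.$$
The bracket exceeds one when $\delta$ and then $x$ are small. Now (4) gives the required bound, which completes the proof of (9).

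**Step 6: the almost sure limit.** Suppose that the model is ordered and $p_l<\theta<p_{l+1}$, so that $\{a,b\}=\{l,l+1\}$ in Step 5. Since $W<\infty$ almost surely, all other doses are selected finitely often. Therefore $I_t(\eta^y)=N_b(t)\,\mathrm{kl}(p_b,y)+O(1)$ almost surely.

By (12) and the Borel–Cantelli lemma, almost surely, for all large powers of two $n$, some $H_a$ occurs and
$$N_b(n/2)\,\mathrm{kl}(p_b,y)\ge(1-2\delta)\log n-O(1).$$
In particular, *both $l$ and $l+1$ are selected infinitely often*. If $b$ is the rival, let $\delta\to0$ and $y\to d_b^*$ along sequences. As $N_b$ is non-decreasing, we get $\liminf_tN_b(t)/\log t\ge1/\mathrm{kl}(p_b,d_b^*)$. The matching upper limit follows from the first part of the theorem. ∎

**Proof of Lemma 7.** Fix $\delta\in(0,1)$. Let $Q_k$ consist of $p_k$ and of the points $p_k\pm(1-\delta)^j$ in $(0,1)$ with $j\ge0$ and $(1-\delta)^j\ge(1-\delta)/n$. This set has $O(\log n)$ elements.

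The log-likelihood ratio of dose $k$ is concave in $q_k$. It equals $0$ at $p_k$ and $N_k\mathrm{kl}(\hat p_k,p_k)$ at $\hat p_k$. If $|\hat p_k-p_k|\ge1/n$, some point of $Q_k$ lies in the last fraction $\delta$ of the segment from $p_k$ to $\hat p_k$, and the ratio there is at least $(1-\delta)N_k\mathrm{kl}(\hat p_k,p_k)$. Otherwise $N_k\mathrm{kl}(\hat p_k,p_k)\le C$, and we use the point $p_k$.

So some curve of $\prod_kQ_k$ has log-likelihood ratio at least $(1-\delta)\Lambda_t-C$. Each likelihood ratio is a non-negative martingale with mean one. Ville's inequality and a union bound show that the probability in the lemma is at most $C(\log n)^Kn^{-(1-\delta)x}$, and $\delta$ is arbitrary. ∎

**Proof of Lemma 8.** Decreasing $r$, we may assume that $r\le1$ and that $f\ge c$ on all the balls considered. For $h\in rE_t$ we have $\eta+h\in B(\eta,r)$ and
$$\Gamma_t(\eta+h)\le\Gamma_t(\eta)+\langle\nabla\Gamma_t(\eta),h\rangle+K/8.$$
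By symmetry, the linear term is non-positive on at least half of $rE_t$. Integrating over that half proves the lemma. ∎

**Proof of Lemma 9.** Let $r_n\ge1$ be the smallest number with $\Pi(\|\eta-\eta^*\|>r_n)\le n^{-K-6}$. All moments of $\Pi$ are finite, so $r_n=n^{o(1)}$. Define
$$T_t=\{\eta\in\mathcal M:\ \|\eta-\eta^*\|\le r_n,\ \ N_k(q_k-p_k)^2\le\log^2n\text{ for all }k\}.$$
Since $|q_k-p_k|\ge c\min(|\eta_k-\eta_k^*|,1)$, we have $|\eta_k-\eta_k^*|\le Cr_n|q_k-p_k|$ on $T_t$. Thus $T_t\subset\eta^*+R_nE_t$ with $R_n=Cr_n\log n$. As $f$ is bounded, $\Pi(T_t)\le n^{o(1)}v_t$.

By Lemma 8 at $\eta^*$, the normalizing constant $Z_t=\int e^{\ell_t}d\Pi$ is at least $cv_t\ge cn^{-K/2}$. We have $\ell_t\le2\log n$ everywhere. By (3), $\ell_t\le4\log n-\log^2n$ wherever the second condition defining $T_t$ fails. Hence
$$\Pi_t(T_t^c)\le Cn^{K/2}\big(n^{-K-4}+n^4e^{-\log^2n}\big)\le n^{-3},$$
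and (4) follows. Finally, $Z_t\le2\int_{T_t}e^{\ell_t}d\Pi\le n^{o(1)}v_te^{M_t}$, which together with Lemma 8 gives (5). ∎

**Proof of Lemma 10.** Write $\ell_t(\eta^*+h)=\sum_kg_k(h_k)$, where $g_k$ is the contribution of dose $k$. Each $g_k$ is concave and vanishes at zero, so $g_k(x+y)\le g_k(x)+g_k(y)$ when $xy\ge0$. Also $g_k\le-N_k\log\min(p_k,1-p_k)$.

The intersection of $V$ with a closed orthant is a polyhedral cone, so it is generated by finitely many unit vectors. Fix generators for each orthant and let $\mathcal G$ be their union. Every $h\in V$ is a non-negative combination of the generators of its orthant, so subadditivity gives
$$M_t\le\sum_{w\in\mathcal G}\sup_{s\ge0}\varphi_w(s),\qquad\varphi_w(s)=\ell_t(\eta^*+sw).$$
Let $N_w=\sum_{k:w_k\ne0}N_k$. Then $\varphi_w\le CN_w$ everywhere, and $\varphi_w''\le-cN_w$ on $[0,r]$.

If $\varphi_w'(r)\le0$, the supremum of $\varphi_w$ is attained in $[0,r]$. Otherwise, Taylor's formula at $r$ gives $0=\varphi_w(0)\le\varphi_w(r)-cr^2N_w/2$, so the supremum is at most $C\varphi_w(r)$. In both cases it is at most $C\max_{B(\eta^*,r)}\ell_t$. Summing over the finite set $\mathcal G$ proves the lemma. ∎

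**Proof of Lemma 11.** We treat each term $N_k[\mathrm{kl}(\hat p_k,p_k)-\mathrm{kl}(\hat p_k,q_k)]$ of $\ell_t$ separately. Let $q_k'=\sigma(\eta_k')$. If $q_k'=p_k$, the term is zero at $\eta'$ and at most $N_k\mathrm{kl}(\hat p_k,p_k)$ at $\eta$.

Otherwise, choose an open interval around $p_k$, not containing $q_k'$, on which $\mathrm{kl}(\cdot,q_k')$ is within a factor $1\pm\delta$ of $\mathrm{kl}(p_k,q_k')$. If $\hat p_k$ is in this interval, then $\mathrm{kl}(\hat p_k,q_k)\ge\mathrm{kl}(\hat p_k,q_k')$ and both bounds hold. If it is not, then $\mathrm{kl}(\hat p_k,p_k)\ge c$. Both bounds then hold for large $C$, because $\mathrm{kl}(\cdot,q_k')$ is bounded on $[0,1]$. ∎

## Appendix B. Analysis under Misspecification: Proof of Theorem 4

We keep the notation of Appendix A, with $\mathcal M=\mathcal M_{\rm log}$. The following facts hold almost surely.

- **(a)** $\hat p_l\to p_l$ for every dose $l$ selected infinitely often. Also $\Lambda_t=o(\log t)$, by Lemma 7 and the Borel–Cantelli lemma along powers of two.
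- **(b)** $\sum_t(N_k(t)+1)^{-2}\Pi_t(A_k)<\infty$ for every $k$, because this sum has expectation at most $\sum_{j\ge1}j^{-2}$.
- **(c)** For a given sequence of events $B_t\in\mathcal F_{t+1}$, if $\sum_t\mathbb P(B_t\mid\mathcal F_t)<\infty$ then only finitely many $B_t$ occur. This is Lévy's conditional Borel–Cantelli lemma.

We argue along one trajectory, for large $t$, and constants may now depend on the trajectory. The sets and thresholds that define the events to which (c) is applied are deterministic.

Near the flat curve $\omega\mathbf 1$, any dose can be the MTD. The first lemma controls this region, and the second shows that only two doses survive away from it.

**Lemma 12.** *There is a deterministic $r_0>0$ such that, with $F=\mathcal M\cap B(\omega\mathbf 1,r_0)$, almost surely one of the following holds:*

1. *$\sum_t\Pi_t(F)<\infty$;*
2. *$\Delta=0$ and the number of sub-optimal selections is $O(\log t)$, and is bounded if $\Pi$ is repulsive.*

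**Lemma 13.** *Almost surely, if $\sum_t\Pi_t(F)<\infty$ then at most two doses are selected infinitely often.*

In the second case of Lemma 12 the theorem holds. By Lemma 13, it remains to prove it on each of the countably many events
$$\Omega=\{D_t\in\{i,j\}\text{ for all }t>T\},\qquad i<j,\quad T\ge1.$$
Let $\tilde p$ be the logistic curve that agrees with $p$ at $i$ and $j$. Its slope is positive. For a finite history compatible with $\Omega$, the likelihood ratio between $p$ and $\tilde p$ involves only the first $T$ outcomes. So, for a deterministic $C$,
$$\mathbb P_p(B\cap\Omega)\le C^T\,\mathbb P_{\tilde p}(B)$$
for all $B\in\bigcup_n\mathcal F_n$. By the monotone class theorem this extends to the $\sigma$-field they generate. Every almost sure conclusion of Appendix A for $\tilde p$ therefore holds $\mathbb P_p$-almost surely on $\Omega$.

Call the optimal doses and the rival of an increasing curve its *core*. The core of $p$ is $\{l\}$ if $p_l=\theta$, $\{1\}$ if $p_1>\theta$, $\{K\}$ if $p_K<\theta$, and $\{l,l+1\}$ if $p_l<\theta<p_{l+1}$. Under $\tilde p$, every dose in the core of $\tilde p$ is selected infinitely often, by Theorem 1 and Step 6.

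If $\mathbb P_p(\Omega)>0$, that core is thus contained in $\{i,j\}$, where $p$ and $\tilde p$ agree. Since $p$ is increasing, the description above shows that it has the same core, with the same toxicities. The two curves then have the same optimal doses, the same $\Delta$, the same rival and the same constant for that rival. The conclusions of Theorem 1 for $\tilde p$ give those of Theorem 4 for $p$. ∎

**Proof of Lemma 12.** Let $m_t=\sum_{l:p_l\ne\theta}N_l(t)$. Choose $\eta^0\in\mathcal M$ such that $\eta_l^0$ is strictly between $\omega$ and $\eta_l^*$ when $p_l\ne\theta$, and equals $\omega$ when $p_l=\theta$. A line of small positive slope that crosses $\omega$ at a suitable point has this property.

For $p_l\ne\theta$ we have $\mathrm{kl}(p_l,\sigma(\eta_l^0))<\mathrm{kl}(p_l,\theta)$. So there are deterministic $r_0,c_0>0$ such that, for these doses, $\mathrm{kl}(p_l,q_l)\ge\mathrm{kl}(p_l,\sigma(\eta_l^0))+2c_0$ on $F$. A dose with $p_l=\theta$ contributes at least $-\Lambda_t$ to $\Gamma_t(\eta)-\Gamma_t(\eta^0)$. By (a), this difference is therefore at least $c_0m_t-o(\log t)$, uniformly on $F$. Lemma 8 at $\eta^0$ gives
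$$\Pi_t(A)\le t^{o(1)}\,\Pi(A)\,e^{-c_0m_t}/v_t\qquad\text{for }A\subset F.\tag{13}$$
As $v_t\ge c/t$, the first alternative holds if $m_t>\log^2t$ for all large $t$.

Otherwise some dose $a$ has $p_a=\theta$, and $m_t\le\log^2t$ infinitely often. Consider such a time $t$. The set $E_t$ contains $z\mathbf 1+s(u-u_a\mathbf 1)$ whenever $|z|\le ct^{-1/2}$ and $|s|\le c/\log t$, so $v_t\ge t^{-1/2-o(1)}$. Also $\Gamma_t(\eta^0)\le C\log^2t$ and $N_a\ge t/2$. By (3) and Lemma 8, the set $\{|q_a-\theta|>t^{-1/2}\log^2t\}$ has posterior mass at most $t^{-2}$.

Any other curve outside $A_a$ has two coordinates, and hence all coordinates, within $t^{-1/2+o(1)}$ of $\omega$. These curves have prior mass at most $t^{-1-\nu/2+o(1)}$, where we put $\nu=0$ if $\Pi$ is not repulsive. By (13),
$$\Pi_t(A_a^c)\le t^{-2}+t^{-(1+\nu)/2+o(1)}e^{-c_0m_t}.$$
Let $\kappa=0$ if $\Pi$ is repulsive and $\kappa=1/c_0$ otherwise. The bound is summable over the times with $\kappa\log t\le m_t\le\log^2t$. By (c), $D_{t+1}=a$ at all sufficiently late such times. Starting from a late $t_0$ with $m_{t_0}\le\log^2t_0$, induction gives $m_t\le\max(m_{t_0},\kappa\log t+1)$ for all $t\ge t_0$. This is the second alternative. ∎

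**Proof of Lemma 13.** Fix a set of doses $J$ containing three doses $i<k<j$. Suppose that $J$ is exactly the set of doses selected infinitely often, and that $\sum_t\Pi_t(F)<\infty$. We derive a contradiction by following the fitted toxicity of the middle dose $k$.

Let $G_t(\eta)=\sum_{l\in J}N_l\,\mathrm{kl}(\hat p_l,q_l)$. Eventually $\Gamma_t-G_t$ is a fixed non-negative continuous function. So $fe^{-\Gamma_t}\le Ce^{-G_t}$, and Lemma 8 holds with $G_t$ on its right-hand side.

On $V$, define the norm $\|h\|_t=\max_{l\in J}\sqrt{N_l+1}\,|h_l|$. Two coordinates determine an element of $V$, so $\|h\|\le o(1)\|h\|_t$. In particular, $E_t$ is eventually the unit ball of $\|\cdot\|_t$.

*Step 1: the fitted curve stays in a compact set.* Eventually $\hat p_l\in(0,1)$ for all $l\in J$. Then $G_t$ is strictly convex and coercive on $V$, and its minimizer $\hat\eta(t)$ satisfies
$$\sum_{l\in J}N_l\big(\sigma(\hat\eta_l)-\hat p_l\big)h_l=0\qquad\text{for all }h\in V.\tag{14}$$
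By the mean value theorem, these are the normal equations for a least squares line through the points $(u_l,\sigma^{-1}(\hat p_l))_{l\in J}$, with some positive weights $\alpha_l$. By Jacobi's formula (see Ben-Tal and Teboulle, 1990), this line is a convex combination of the lines through pairs of these points, the pair $l,l'$ having weight proportional to $\alpha_l\alpha_{l'}(u_l-u_{l'})^2$. By (a), those lines converge to lines of positive slope. Hence $\hat\eta(t)$ eventually stays in a compact subset of $\mathcal M$.

*Step 2: concentration.* Let $\xi$ minimize $G_t$ over a closed convex set $H\subset V$, and suppose $\|\xi\|\le C$. For $\eta\in H$ we have $\langle\nabla G_t(\xi),\eta-\xi\rangle\ge0$, so
$$G_t(\eta)-G_t(\xi)\ge\sum_{l\in J}N_l\,\mathrm{kl}(\sigma(\xi_l),\sigma(\eta_l))\ge c\|\eta-\xi\|_t-C.\tag{15}$$
The middle expression is the Bregman divergence of $G_t$. The last step uses $\mathrm{kl}(\sigma(\xi_l),\sigma(\xi_l+h))\ge c\min(h^2,|h|)$ and $N\min(h^2,|h|)\ge\sqrt N|h|-1$. Integrating (15) gives, for all $R\ge0$,
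$$\int_{H\cap\{\|\eta-\xi\|_t\ge R\}}e^{-\Gamma_t}d\Pi\le C\,v_t\,e^{-G_t(\xi)-cR}.\tag{16}$$
Taking $H=V$ and using Lemma 8 at $\hat\eta(t)$, we obtain
$$\Pi_t\big(\|\eta-\hat\eta(t)\|_t\ge R\big)\le Ce^{-cR}.\tag{17}$$
The log-likelihood of one observation is bounded on compact sets, so $G_t(\hat\eta(t+1))\le G_t(\hat\eta(t))+C$. By (15), $\|\hat\eta(t+1)-\hat\eta(t)\|_t\le C$. Writing $x_t=\hat\eta_k(t)$, we conclude that $x_{t+1}-x_t\to0$.

*Step 3: the fit at dose $k$ does not oscillate across the target.* This step is an asymptotic analogue of the coherence property of Cheung (2005). If $\eta_k$ is close to $\omega$ and $k$ is not the MTD of $\eta$, then a second coordinate is close to $\omega$, and $\eta$ is nearly flat. So there is a deterministic $\delta>0$ with
$$S:=\{\eta\in\mathcal M:|\eta_k-\omega|\le4\delta\}\subset A_k\cup F.\tag{18}$$
When $|x_t-\omega|\le\delta$, (17) and (18) give $\Pi_t(A_k^c)\le\Pi_t(F)+Ce^{-c\sqrt{N_k}}$. At late such times $\Pi_t(A_k)\ge1/2$, and therefore
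$$\Pi_t(A_k^c)\le\Pi_t(F)+C(N_k+1)^{-2}\Pi_t(A_k).$$
This is summable by (b). By (c), eventually $D_{t+1}=k$ whenever $|x_t-\omega|\le\delta$.

Suppose that $x_t>\omega+\delta$ and $x_t<\omega-\delta$ both occur infinitely often. Choose an interval $[y_1,y_2]\subset[\omega-\delta,\omega+\delta]$, with $y_1<y_2$, that does not contain $\eta_k^*$. By symmetry, assume $\eta_k^*>y_2$. Since the increments of $x_t$ vanish, there are arbitrarily late times $t_1<t_2$ such that $x_t\in[y_1,y_2]$ for all $t_1\le t\le t_2$ and
$$x_{t_1}-x_{t_2}\ge(y_2-y_1)/2.$$
Only dose $k$ is selected between these times. Put $r_t=N_k(t)(\hat p_k(t)-\sigma(x_t))$. Subtracting the equations (14) at $t_1$ and $t_2$, with $h=\hat\eta(t_1)-\hat\eta(t_2)$, gives
$$(r_{t_1}-r_{t_2})h_k=\sum_{l\in J\setminus\{k\}}N_l\big[\sigma(\hat\eta_l(t_1))-\sigma(\hat\eta_l(t_2))\big]h_l\ge0.$$
As $h_k>0$, this means $r_{t_1}\ge r_{t_2}$. However, $\hat p_k\to p_k>\sigma(y_2)$, so at late times
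$$0<\hat p_k(t_1)-\sigma(x_{t_1})<\hat p_k(t_2)-\sigma(x_{t_2}).$$
Since $N_k(t_1)\le N_k(t_2)$, we get $r_{t_1}<r_{t_2}$, a contradiction. So either $x_t\ge\omega-\delta$ for all large $t$, or $x_t\le\omega+\delta$ for all large $t$.

*Step 4: one side of dose $k$ is abandoned.* By symmetry, assume that $x_t\ge\omega-\delta$ eventually. Let $H=\{\eta\in\overline{\mathcal M}:\eta_k\le\omega-4\delta\}$. Curves in $A_j$ have $\eta_k<\omega$, so $A_j\subset H\cup F$ by (18).

Let $\xi$ minimize $G_t$ over $H$. Then $\xi_k=\omega-4\delta$, since otherwise a small move toward $\hat\eta(t)$ would stay in $H$ and decrease $G_t$. The slope of $\xi$ is bounded. Indeed, with $\xi_k$ fixed, the derivative of $G_t$ with respect to the slope is
$$\sum_{l\in J\setminus\{k\}}N_l(\sigma(\xi_l)-\hat p_l)(u_l-u_k),$$
and all its terms are positive once the slope exceeds a constant.

Let $\xi'$ be the point of the segment $[\xi,\hat\eta(t)]$ with $\xi'_k=\omega-2\delta$. The weight of $\hat\eta(t)$ in $\xi'$ is bounded away from zero, so $\xi'$ stays in a compact subset of $\mathcal M$. By convexity, $\xi'$ minimizes $G_t$ over $[\xi,\xi']$, and (15) gives
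$$G_t(\xi)-G_t(\xi')\ge c\sqrt{N_k}-C.$$
Now apply (16) with $R=0$, and apply Lemma 8 to $B(\xi',\delta)\cap\mathcal M\subset S$. We obtain $\Pi_t(H)\le Ce^{-c\sqrt{N_k}}\Pi_t(S)$. By (18),
$$\Pi_t(A_j)\le C\,\Pi_t(F)+C(N_k+1)^{-2}\Pi_t(A_k).$$
By (b) and (c), dose $j$ is selected finitely often, which contradicts $j\in J$. ∎

## Appendix C. Failure in Expectation: Proof of Theorem 5

The MTD is dose 1. Let $L=\lceil(\log n)^{1/5}\rceil$ and $L'=\lceil\log^2n\rceil$. We bound from below the probability that the trial follows a schedule with three stages: $L$ patients at dose 2, then $L'$ patients at dose 3, then all remaining patients at dose 2.

Draw the sequence of outcomes of each dose in advance. Require the first $L$ outcomes of dose 2 to be non-toxic. For the remaining outcomes of dose 2, and for those of dose 3, require that for every $m\ge1$ the sum of the first $m$ be within $\sqrt{m\log(4m)}$ of its mean. By Hoeffding's inequality, each of these two conditions fails with probability at most $\sum_m1/(8m^2)<1/4$. So all the requirements hold with probability at least $0.65^L/2=n^{-o(1)}$.

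Fix such outcomes. The probability of following the schedule is then the product of the posterior probabilities of the scheduled doses.

Let $\xi^{(2)}$ be the logistic curve with $(q_2,q_3)=(0.35,0.55)$. It has $q_1\approx0.19$, so it is interior to $A_2$. Let $\xi^{(3)}$ be the logistic curve with $(q_2,q_3)=(0.01,0.55)$, which is interior to $A_3$. For $k\in\{2,3\}$, Lemma 8 gives
$$\Pi_t(A_k)\ge\frac{c\,e^{-\Gamma_t(\xi^{(k)})}}{t+1},\qquad\Pi_t(A_k^c)\le C(t+1)\exp\Big(\Gamma_t(\xi^{(k)})-\inf_{A_k^c}\Gamma_t\Big).\tag{19}$$
Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, dose 3 contributes at most $C\log(N_3+2)$ to $\Gamma_t(\xi^{(k)})$.

**The first stage and the first $L^2$ rounds of the other two.** In these rounds $t\le3L'$ and $N_2\le2L^2$, so $\Gamma_t(\xi^{(k)})\le CL^2$. By (19), each of these at most $3L^2$ factors is at least $e^{-CL^2}$. Their product is at least $e^{-CL^4}=n^{-o(1)}$.

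**The rest of the second stage.** Here $N_3\ge L^2$ and $\Gamma_t(\xi^{(3)})\le L\,\mathrm{kl}(0,0.01)+C\log L'$. Outside $A_3$ we have $q_2+q_3\ge0.6$, so $q_2\ge0.02$ or $q_3\ge0.58$. Hence
$$\inf_{A_3^c}\Gamma_t\ge\min\big(L\,\mathrm{kl}(0,0.02),\,cL^2\big).$$
By (19), the probabilities of leaving the schedule sum to at most $(L')^Ce^{-cL}=o(1)$.

**The rest of the third stage.** Here $N_2\ge L^2$ and $N_2|\hat p_2-p_2|\le L+\sqrt{N_2\log(4N_2)}$. So $\hat p_2=p_2+o(1)$ and $\Gamma_t(\xi^{(2)})\le C\log t$. Outside $A_2$, the pair $(q_2,q_3)$ is at a fixed positive distance from $(p_2,p_3)$, so $\Gamma_t\ge c\min(N_2,L')$. Since $t=N_2+L'$, the probabilities of leaving the schedule sum to at most
$$\sum_{m=L^2}^n(m+L')^Ce^{-c\min(m,L')}\le(2L')^{C+1}e^{-cL^2}+(2n)^{C+1}e^{-cL'}=o(1).$$

The schedule is therefore followed with probability at least $n^{-o(1)}$, and it never selects dose 1. ∎
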